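\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{The}{Theorem}[section]
\newtheorem{lem}[The]{Lemma}
\newtheorem{cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[The]{Definition}
\newtheorem{ex}[The]{Example}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pa}{\bm\partial}
\newcommand{\dx}{\,{\rm d}\bm x}

\begin{document}

\title[Preconditioned problems in random two-phase media]{Small eigenvalues and conjugate gradient convergence for preconditioned diffusion and elasticity problems in noncritical random two-phase media}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The guaranteed bounds of Ladeck\'y, Pultarov\'a, and Zeman locate the eigenvalues of a preconditioned finite element matrix from local material data. For a random two-phase material they may leave most eigenvalues anywhere between the values of the two phases. We study these eigenvalues for periodic voxel media with a finite range of dependence, preconditioned by the operator of the softer phase. The upper bounds assume that the medium is noncritical, in the sense of an exponential tail condition. For diffusion with independent pixels in the plane this excludes only the percolation threshold.

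For diffusion in a cell $m$ voxels wide, the mean fraction of the rescaled eigenvalues in $(0,t]$ and their mean weight in a prescribed load are $O(e^{-c/\sqrt t})$ for $t\ge m^{-2}$. Consequently, $n\le m^2$ conjugate gradient steps solve the cell problem of homogenization with normalized mean square error $O(e^{-c\sqrt n})$, with constants independent of the contrast and of $m$. For independent voxels the exponent in the eigenvalue count is sharp. So is the exponent in the convergence rate, if the stiff phase and the imposed gradient may vary in space. Elasticity behaves differently: the corresponding lower bounds are powers of $t$ and of $1/n$, at every volume fraction.
\end{abstract}

\maketitle

\section{Introduction}

Gergelits, Mardal, Nielsen, and Strako\v s~\cite{G} discovered in 2019 that the eigenvalues of a finite element (FE) diffusion matrix preconditioned by the Laplacian can be matched with the values of the coefficient near the mesh nodes; see also~\cite{GNS}. Ladeck\'y, Pultarov\'a, and Zeman~\cite{LPZ} then obtained guaranteed lower and upper bounds on each ordered eigenvalue, for diffusion and elasticity with tensor data. These bounds support the solvers of computational homogenization in which the conjugate gradient (CG) method is preconditioned by means of the fast Fourier transform~\cite{L23,L25}. The purpose of knowing all eigenvalues is to predict convergence better than the condition number does.

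For a typical input of such a solver, a voxel image of a random two-phase material, the bounds do not achieve this purpose. At contrast $1+\kappa$ the eigenvalues are $1+\kappa\theta_k$ with $0\le\theta_k\le1$. Every basis function whose support meets both phases contributes only this trivial enclosure. For independent voxels in 3D with equal volume fractions, this concerns on average $127$ out of $128$ basis functions. What remains is the classical estimate of $O(\sqrt\kappa\log(1/\varepsilon))$ steps for the accuracy $\varepsilon$.

Results independent of $\kappa$ are known when the geometry has a uniform extension property, as is the case for separated regular inclusions or pores~\cite{BKK,Bruno,GKK,Schneider}. The positive $\theta_k$ then stay away from zero. A random medium has no such gap in general. For planar random resistor networks, physicists predicted on heuristic and numerical grounds that the gap is replaced by a Lifshitz tail $e^{-C/\sqrt t}$, caused by rare clusters shaped like hairpins; see Jonckheere and Luck~\cite{JL} and the references therein. We know of no proof. The closest rigorous results concern the unpreconditioned Laplacian of a percolation graph. It has such a tail below the percolation threshold~\cite{KM}, and a power law above it~\cite{MS}.

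We prove the following results. The upper bounds require a noncritical medium (Definition~\ref{defnc}), and the lower bounds require independent voxels. The admissible ranges of $t$ and $n$ are limited by the width of the cell and are given in the theorems.
\begin{itemize}
\item For diffusion, the mean fraction of the $\theta_k$ in $(0,t]$ lies between $e^{-C/\sqrt t}$ and $Ce^{-c/\sqrt t}$, both below and above the threshold (Theorem~\ref{thmcount}). The upper bound also holds for the weight of these eigenvalues in the load (Theorem~\ref{thmweight}).
\item For diffusion, the standard preconditioned CG method solves the cell problem of homogenization in $O(\log^2(1/\varepsilon))$ steps in the mean square sense, uniformly in the contrast and in the size of the sample. For a fixed source term it needs $O(\log^2(\kappa/\varepsilon))$ steps (Theorem~\ref{thmcg}).
\item For elasticity, the mean fraction is at least a power of $t$ at every volume fraction. It is at most another power of $t$ if one of the phases is subcritical (Theorem~\ref{thmela}). The two equations have the same bounds in~\cite{LPZ}, but their spectra are of different kinds.
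\item If the stiff phase and the imposed gradient or strain may vary in space, the CG rate for diffusion is sharp, and no rate that is uniform in the contrast and faster than algebraic holds for elasticity (Theorem~\ref{thmlow}).
\end{itemize}

The proofs of the upper bounds repair the medium on a rare set so that a spectral gap opens. Above the threshold, the repair uses detours around bad regions, in the spirit of~\cite{AP}. Counting eigenvalues is not enough for the CG method, because the load depends on the medium and could be concentrated on a few eigenvectors. We exclude this by resampling the medium locally, a device familiar from stochastic homogenization~\cite{GO}, which we apply at complex contrasts inside the gap of the repaired medium.

Section~\ref{sec2} describes the problems and the random media, and Section~\ref{sec3} the discretization. Section~\ref{sec4} contains the results, first for diffusion and then for elasticity, and ends with their limitations.

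\section{Diffusion and elasticity problems in random media}\label{sec2}

Let $d=2$ or $3$. The periodic cell $\Omega=\mathbb R^d/(m\mathbb Z)^d$, $m\ge8$, consists of $N=m^d$ unit cubes called voxels. The size of the voxels has no influence on the eigenvalues. Each voxel is \emph{stiff} or \emph{soft}. We write $D$ for the union of the stiff voxels and $\chi$ for its indicator function.

For diffusion, $u$ is scalar and $\pa u=\nabla u$. For elasticity, $u$ is a displacement and $\pa u$ is its symmetric gradient, written as a vector in an orthonormal basis. The solutions of $\pa u=0$ in $\mathbb R^d$ are called rigid motions in both cases. The material data are
\begin{equation}\label{data}
\bm A(\bm x)=\widetilde{\bm A}(\bm x)+\kappa\chi(\bm x)\bm M(\bm x),\qquad
\gamma\bm I\le\bm M(\bm x)\le\widetilde{\bm A}(\bm x)\le\bm I .
\end{equation}
Here $\widetilde{\bm A}$ and $\bm M$ are deterministic measurable symmetric matrix fields, $\gamma>0$ is fixed, and $\kappa\ge1$ is arbitrary. We seek a periodic function $u$ such that
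\begin{equation}\label{weak}
\int_\Omega(\pa v)^T\bm A\,\pa u\dx=l(v)
\end{equation}
for all periodic $v$. Two kinds of loads are considered. A \emph{fixed load} is a deterministic functional $l$ that vanishes on constants. An \emph{imposed field} is a deterministic $\bm\xi\in L^2$, which gives the load
\begin{equation}\label{load}
l(v)=-\kappa\int_D(\pa v)^T\bm M\bm\xi\dx .
\end{equation}
If $\widetilde{\bm A}$ and $\bm\xi$ are constant, \eqref{weak} with~\eqref{load} is the cell problem of homogenization for the macroscopic gradient or strain $\bm\xi$.

We assume that independent random variables $\omega_E$ are attached to the voxels $E$, and that the phase of each voxel is a function of the variables within a fixed distance $R$. Distances of voxels are distances of their centers in the maximum norm. We speak of \emph{independent voxels} if each voxel is stiff with probability $p\in(0,1)$, independently of the others.

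Two voxels are \emph{adjacent} if they share a vertex. Paths and connected sets refer to this adjacency, unless they are called face-connected. The connected components of the stiff voxels are \emph{clusters}, and those of the soft voxels are \emph{pores}. Given an integer $L\ge1$, we call a cluster \emph{large} if its diameter exceeds $L$. A voxel $E$ is \emph{good} if
\begin{itemize}
\item some voxel of a large cluster lies within distance $L$ of $E$, and
\item any two voxels of large clusters within distance $6L$ of $E$ are joined by a stiff path that stays within distance $12L$ of $E$.
\end{itemize}
Otherwise $E$ is \emph{bad}. This depends only on the phases within distance $12L$ of $E$.

\begin{defi}\label{defnc}
The \emph{defects} of type (S) are the clusters, those of type (P) are the pores, and those of type (U) are the connected components of the bad voxels, for a fixed $L$. The medium is \emph{noncritical} of a given type if the defects of that type satisfy
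\begin{equation}\label{tail}
\PP(E\text{ lies in a defect with more than }\ell\text{ voxels})\le C_0e^{-c_0\ell}
\end{equation}
for all voxels $E$ and all $1\le\ell\le m/4$. For diffusion all three types are admitted. For elasticity we admit only (S) and (P).
\end{defi}

Below, $c$ and $C$ denote positive constants that depend only on $d$, $\gamma$, $R$, $L$, $c_0$, $C_0$, and on $p$ for independent voxels. They never depend on $m$ or $\kappa$.

Let $p_c$ be the site percolation threshold of $\mathbb Z^d$ for our adjacency, and $p_f$ the threshold for adjacency through faces. Numerically, $p_c\approx0.407$ for $d=2$, while $p_c\approx0.098$ and $p_f\approx0.312$ for $d=3$.

\begin{lem}\label{lemperc}
A medium with independent voxels is noncritical, with constants independent of $m$,
\begin{itemize}
\item of type {\rm(S)} if $p<p_c$, and of type {\rm(P)} if $p>1-p_c$;
\item of type {\rm(U)} if $d=2$ and $p>p_c$, or if $d=3$ and $p>p_f$.
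\end{itemize}
\end{lem}

\begin{proof}
Below the threshold, the size of the component of a given site has an exponential tail, for either adjacency~\cite{AV}. This gives (S) and (P). For (U), we first show that a voxel $E$ of $\mathbb Z^d$ is bad with probability at most $Ce^{-cL}$, with constants independent of $L$.

For $d=2$ we have $p_c+p_f=1$, and every rectangle is crossed either lengthwise by a stiff path or across by a face-connected soft path~\cite{Kesten}. Since $1-p<p_f$, with probability at least $1-Ce^{-cL}$ all horizontal and vertical strips of width $\lfloor L/2\rfloor$ in the square of radius $12L$ about $E$ have lengthwise stiff crossings. These crossings form a connected set. It touches every large cluster near $E$, because such a cluster traverses one of the strips. Hence $E$ is good.

For $d=3$ and $p>p_f$ we use two facts. In a slab of a suitable fixed thickness, each voxel belongs with positive probability to an infinite face-connected stiff set~\cite{GM}. In a cube of side $s$, all face-connected stiff sets of diameter at least $s/10$ are joined inside the cube, except with probability $Ce^{-cs}$~\cite{PP}. From a voxel $E'$ of a large cluster, a stiff path advances by $L/2$ in one of the six coordinate directions and stays within distance $L$ of $E'$. Fix $E'$ and the direction, and reveal the slabs perpendicular to it one after another. Whenever such a path reaches a new slab, it touches an infinite face-connected stiff set of that slab with conditional probability at least $c$. So, except with probability $Ce^{-cL}$, every such $E'$ within distance $6L$ of $E$ is joined to an infinite face-connected stiff set by a path within distance $L+1$ of $E'$. The independence of the slabs also provides such a set within distance $L$ of $E$. The second fact now shows that $E$ is good.

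Finally, cut $\Omega$ into boxes with sides between $30L$ and $60L$. (If $m<30L$, it suffices to enlarge $C_0$.) A defect with more than $\ell$ voxels meets a connected family of at least $\ell/(60L)^d$ boxes. There are at most $C^j$ connected families of $j$ boxes containing a given box. Each of them includes at least $3^{-d}j$ mutually non-adjacent boxes, and these contain bad voxels independently, with probability at most $CL^de^{-cL}$. A sufficiently large $L$ gives~\eqref{tail}.
\end{proof}

\section{Discretization and preconditioning}\label{sec3}

Let $V$ be the space of continuous periodic functions that are multilinear on each voxel, taken modulo constants. The stiffness matrices for the data $\bm A$ and $\widetilde{\bm A}$ are denoted by $\mathsf A$ and $\widetilde{\mathsf A}$, and $\widetilde{\mathsf A}$ is the preconditioning matrix. For diffusion with two homogeneous isotropic phases, this is the usual preconditioning by the Laplacian.

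We equip $V$ with the inner product $(u,v)=\int_\Omega(\pa v)^T\widetilde{\bm A}\pa u\dx$ and its norm $\|u\|$. The energy norm of~\eqref{weak} is $\|u\|_{\mathsf A}$, and $\|\cdot\|_X$ is the norm of $L^2(X)$. The operator $G=\bm M^{1/2}\pa$ from $V$ to $L^2$ has norm at most one, and $\widetilde{\mathsf A}^{-1}\mathsf A$ represents the operator
\[
I+\kappa T,\qquad T=G^*\chi G .
\]
By~\eqref{data},
\begin{equation}\label{equiv}
\gamma\|\pa u\|_\Omega^2\le\|u\|^2\le\|\pa u\|_\Omega^2,\qquad
\gamma\|\pa u\|_D^2\le(Tu,u)\le\|\pa u\|_D^2 .
\end{equation}
Let $\theta_k\in[0,1]$ be the eigenvalues of $T$, with orthonormal eigenvectors $\phi_k$. They do not depend on $\kappa$, and the eigenvalues of $\widetilde{\mathsf A}^{-1}\mathsf A$ are $\lambda_k=1+\kappa\theta_k$. We shall estimate the counting function and the weight function
\[
\mathcal N(t)=\frac1N\,\EE\,\#\{k;\ 0<\theta_k\le t\},\qquad
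W_b(t)=\sum_{0<\theta_k\le t}\frac{(b,\phi_k)^2}{\theta_k},\quad b\in V .
\]

From now on, $u$ in the error $u-u_n$ is the FE solution, and $u_n$ is the $n$th preconditioned CG iterate, computed from $u_0=0$ in exact arithmetic. If $l(v)=(\beta,v)$, then (see, e.g., \cite{LS})
\begin{equation}\label{cg}
\|u-u_n\|_{\mathsf A}^2=\min_q\sum_k q(\lambda_k)^2\,\frac{(\beta,\phi_k)^2}{\lambda_k},
\end{equation}
where $q$ runs through the polynomials of degree at most $n$ with $q(0)=1$. For an imposed field we have $\beta=\kappa G^*\chi\eta$ with $\eta=-\bm M^{1/2}\bm\xi$. The functions $\psi_k=\theta_k^{-1/2}\chi G\phi_k$, $\theta_k>0$, are orthonormal in $L^2$, and~\eqref{cg} becomes
\begin{equation}\label{cg2}
\|u-u_n\|_{\mathsf A}^2=\kappa\min_q\sum_{\theta_k>0}q(\lambda_k)^2\,\frac{\kappa\theta_k}{1+\kappa\theta_k}\,(\eta,\psi_k)_{L^2}^2 .
\end{equation}
For $b=G^*\chi\eta$, the terms of $W_b$ are exactly the numbers $(\eta,\psi_k)_{L^2}^2$. For the isotropic cell problem they form, up to normalization and an atom at zero, the finite-volume version of the spectral measure that represents the effective conductivity~\cite{GP}.

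\section{Bounds on eigenvalues of preconditioned problems}\label{sec4}

We begin with deterministic lemmas that serve both equations. The diffusion and elasticity equations are then treated separately.

\subsection{Auxiliary results}

\begin{lem}\label{lemlocal}
Let $X$ be a union of at most $s$ voxels. The positive eigenvalues of the matrix of the form $\|\pa u\|_X^2$ in the nodal basis are at least $cs^{-2}$ for diffusion, and at least $e^{-Cs}$ for elasticity.
\end{lem}

\begin{proof}
For diffusion we may assume that $X$ is connected. Summation along a path gives $|u(x)-u(y)|^2\le Cs\|\nabla u\|_X^2$ for any two of the at most $2^ds$ nodes, and the claim follows.

For elasticity, a fixed multiple of the matrix has integer entries, order at most $Cs$, and norm at most $C$. The product of its positive eigenvalues is, up to sign, a non-zero coefficient of its characteristic polynomial, so it is at least one.
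\end{proof}

\begin{lem}\label{lemfill}
Let $Z$ be a connected set of at most $m/4$ voxels, and let $X$ consist of the voxels outside $Z$ that are adjacent to $Z$. If $y$ is an FE function on $Z\cup X$ with $\pa y=0$ on $X$, then there is $z\in V$ with $\pa z=\pa y$ on $Z$ and $\pa z=0$ outside $Z$.
\end{lem}

\begin{proof}
Lift $Z\cup X$ to $\mathbb R^d$. For each face-connected component $U$ of the complement of $Z$, the set $X\cap U$ is face-connected. This is the boundary connectivity lemma of Kesten; see~\cite{Timar}. Hence $y$ coincides on $X\cap U$ with a single rigid motion, and we extend $y$ to $U$ by this motion. The extension is continuous, because the voxels around any node either all belong to $Z\cup X$ or all belong to one component $U$. After subtracting the rigid motion of the unbounded component, we get a function supported in the bounding box of $Z$. It defines the required element of $V$.
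\end{proof}

Fix a type of defects and an integer $\ell\ge1$. A defect is called \emph{big} if it has more than $\ell$ voxels. We define the \emph{repaired} stiff set $D'$ as follows. For type (S), the big clusters are made soft. For type (P), the big pores are made stiff. For type (U), all voxels within distance $L+1$ of a big defect are made stiff. Let $\chi'$ be the indicator function of $D'$, let $T'=G^*\chi'G$, and let $Y$ be the set of voxels on which $\chi'\ne\chi$.

\begin{lem}\label{lemgap}
Let $\ell\le m/4$, and let the type be admissible for the equation. For every set $D$, the operator $T'$ has no eigenvalue in $(0,g(\ell))$, where
\[
g(\ell)=c\ell^{-2}\ \text{ for diffusion},\qquad g(\ell)=e^{-C\ell}\ \text{ for elasticity},
\]
and $g(\ell)\le1$. For type {\rm(S)} the restriction $\ell\le m/4$ is not needed.
\end{lem}

\begin{proof}
It suffices to find, for every $u\in V$, a function $z\in V$ such that
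\begin{equation}\label{ext}
\pa z=0\ \text{ on }D',\qquad \|\pa(u-z)\|_\Omega^2\le\Lambda\|\pa u\|_{D'}^2,
\end{equation}
where $\Lambda$ stands for a quantity of the form $C\ell^2$ for diffusion and $e^{C\ell}$ for elasticity. Indeed, an eigenvector $u$ with a positive eigenvalue is orthogonal to $z\in\ker T'$, so $\|u\|^2\le\|u-z\|^2\le\gamma^{-1}\Lambda(T'u,u)$.

\emph{Type {\rm(S)}.} Different clusters have no common node. At the nodes of a cluster $X$ of $D'$, let $z$ be the Euclidean projection of the nodal values of $u$ onto the null space of the form $\|\pa\,\cdot\|_X^2$. Put $z=u$ at all other nodes. Since $\|\pa v\|_\Omega^2\le C\sum_x|v(x)|^2$, with the sum taken over the nodes, Lemma~\ref{lemlocal} gives~\eqref{ext}.

\emph{Type {\rm(P)}.} Let $Z$ be a remaining pore and $X\subset D'$ the layer of adjacent voxels. Define $y$ at the nodes of $X$ by the same projection, and put $y=u$ at the other nodes of $Z$. By Lemma~\ref{lemlocal}, $\|\pa(u-y)\|_Z^2\le\Lambda\|\pa u\|_X^2$. Let $z$ be the sum, over all remaining pores, of the functions given by Lemma~\ref{lemfill}. Each voxel is adjacent to at most $3^d$ pores, and~\eqref{ext} follows.

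\emph{Type {\rm(U)}.} Write $D'=D\cup F$, where $F$ consists of the voxels within distance $L+1$ of the big defects. The words large and good still refer to $D$. By a \emph{free set} we mean either a cluster of $D$ that is not large and shares no node with $F$, or a single node that belongs to no voxel of $D'$. Adding a constant to $u$ at the nodes of a free set changes $u$ by an element of $\ker T'$.

For each free set that has a node on a good voxel, choose one such node $x$ and a corresponding good voxel. Choose also a node $x'$ of a voxel of a large cluster within distance $L$ of that good voxel. We adjust the constant so that $u(x)=u(x')$, and call $\{x,x'\}$ a \emph{link}. Let $\mathcal G$ be the graph in which two nodes are joined if they form a link or belong to one voxel of $D'$.

We claim that any two nodes of a good voxel $E$ are joined in $\mathcal G$ through nodes of voxels within distance $12L$ of $E$. By the definition of a good voxel, it suffices to join each node $x$ of $E$ to a voxel of a large cluster within distance $6L$ of $E$. This is trivial if $x$ belongs to a large cluster. If $x$ belongs to a free set, we use its link, which ends within distance $2L+2$ of $E$.

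In the remaining case, $x$ belongs to $F$ or to a cluster that is not large and touches $F$. Then $x$ is joined to a voxel of $F$ within distance $L+2$ of $E$, and through $F$ to a voxel of a big defect within distance $2L+3$ of $E$. From there, follow a shortest path of voxels toward $E$, up to the first voxel outside this defect. That voxel is good, and its $L$-neighborhood lies in $F$. The neighborhood contains a voxel of a large cluster, at distance at most $3L+3\le6L$ from $E$. The claim is proved.

Since $u$ does not change along links, the claim bounds $\|\nabla u\|_E^2$ by $C$ times the integral of $|\nabla u|^2$ over the voxels of $D'$ within distance $13L$ of $E$. The big defects lie in $D'$. Thus all voxels outside the remaining defects contribute together at most $C\|\nabla u\|_{D'}^2$.

Let $Z$ be a remaining defect. Restrict $\mathcal G$ to the at most $C\ell$ nodes of the voxels within distance $13L$ of $Z$. On each component of this graph, let $y$ be the mean value of $u$. Summation along paths gives
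\[
\|\nabla(u-y)\|_Z^2\le C\sum_x|u(x)-y(x)|^2\le C\ell^2\|\nabla u\|_{D'\cap Z^+}^2,
\]
where $Z^+$ is the $14L$-neighborhood of $Z$. The voxels adjacent to $Z$ from outside are good, so $y$ is constant on each of them by the claim. It is also constant on each voxel of $D'\cap Z$. Lemma~\ref{lemfill} therefore gives an element of $\ker T'$ whose gradient is $\nabla y$ on $Z$ and zero elsewhere. Let $z$ be the sum of these elements. Each voxel lies in at most $C$ of the sets $Z^+$, and~\eqref{ext} follows.
\end{proof}

\begin{cor}\label{corcount}
Under the assumptions of Lemma~\ref{lemgap}, the number of eigenvalues of $T$ in $(0,g(\ell))$ is at most $C$ times the number of voxels in big defects. In particular, a noncritical medium satisfies $\mathcal N(t)\le Ce^{-c_0\ell}$ for $t<g(\ell)$.
\end{cor}

\begin{proof}
Let $g=g(\ell)$. Every non-zero $v$ in the span of the eigenvectors in question satisfies
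\[
\|(T-g/2)v\|<\tfrac g2\|v\|\le\|(T'-g/2)v\|.
\]
So $T-T'$ is injective on this span. Its rank is at most $d2^d$ times the number of voxels in $Y$.
\end{proof}

The last lemma produces eigenvalues from local patterns, whatever the medium outside the patterns may be.

\begin{lem}\label{lemwindow}
Let $Q_1,\dots,Q_J$ be boxes with disjoint interiors, and let $a,\tau>0$. Suppose that $v_i\in V$ vanishes outside $Q_i$, that $f_i$ is a linear functional with $f_i(v_i)=1$, and that for all $v\in V$,
\begin{equation}\label{pattern}
\begin{gathered}
\|\pa v_i\|_\Omega^2\le a,\qquad \|\pa v_i\|_D^2\le a\tau,\\
f_i(v)^2\le a\|\pa v\|_{Q_i}^2,\qquad f_i(v)^2\le a\tau^{-1}\|\pa v\|_{D\cap Q_i}^2 .
\end{gathered}
\end{equation}
Then $T$ has at least $J$ eigenvalues in $[\tau/K,K\tau]$, where $K=5a^2/\gamma$. The same holds for the compression of $T$ to any subspace containing all $v_i$.
\end{lem}

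\begin{proof}
Otherwise there is a unit vector $\alpha\in\mathbb R^J$ such that $w=\sum\alpha_iv_i$ has no spectral component in this interval. Write $w=w^-+w^+$, where the two parts belong to the eigenvalues below and above it. Put $f=\sum\alpha_if_i$. By~\eqref{pattern}, $f_i(v_j)=0$ for $i\ne j$, so $f(w)=1$. By~\eqref{equiv} and the disjointness of the boxes,
\[
\|w\|^2\le a,\qquad (Tw,w)\le a\tau,\qquad f(v)^2\le\frac a\gamma\min\Big\{\|v\|^2,\frac{(Tv,v)}\tau\Big\}.
\]
Thus $(Tw^-,w^-)\le a\tau/K$ and $\|w^+\|^2\le a/K$. Hence $f(w^\pm)^2\le a^2/(\gamma K)=1/5$, which contradicts $f(w)=1$.
\end{proof}

\subsection{Diffusion equation}

We first determine the order of the counting function.

\begin{The}\label{thmcount}
Consider the diffusion equation.
\begin{itemize}
\item[(a)] For a noncritical medium, $\mathcal N(t)\le Ce^{-c/\sqrt t}$ if $m^{-2}\le t\le1$.
\item[(b)] For independent voxels with any $p\in(0,1)$, $\mathcal N(t)\ge e^{-C/\sqrt t}$ if $Cm^{-2}\le t\le1$.
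\end{itemize}
\end{The}

\begin{proof}
For (a), apply Corollary~\ref{corcount} with the largest $\ell\le m/4$ such that $g(\ell)>t$. If there is no such $\ell$, then $t\ge c$ and the bound is trivial.

For (b), let $d=2$ and write $E_{i,j}=[i,i+1]\times[j,j+1]$. The \emph{hairpin} of length $\ell$ is the following pattern in the box $Q=[-1,\ell+2]\times[-1,4]$. The voxels $E_{i,0}$ and $E_{i,2}$, $0\le i\le\ell$, and the voxel $E_{0,1}$ are stiff, and all others are soft. Let $v_*$ have the values
\[
v_*(i,2)=v_*(i,3)=\frac{2(i-1)}{\ell^{1/2}(\ell+1)},\qquad 1\le i\le\ell+1,
\]
and vanish at the other nodes. Put
\[
f(v)=\ell^{-1/2}\sum_{i=2}^{\ell+1}\big(v(i,2)-v(i,1)\big).
\]
Then $f(v_*)=1$, $\|\nabla v_*\|_\Omega^2\le C$, and $\|\nabla v_*\|_D^2\le4\ell^{-2}$. The Cauchy--Schwarz inequality gives $f(v)^2\le C\|\nabla v\|_Q^2$. The nodes $(i,1)$ and $(i,2)$ are joined by a stiff path of length at most $C\ell$, so also $f(v)^2\le C\ell^2\|\nabla v\|_{D\cap Q}^2$. Thus~\eqref{pattern} holds with $\tau=\ell^{-2}$ and an absolute constant $a$.

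For $d=3$, we place the pattern in the layer $0\le x_3\le1$ of the box $Q\times[-1,2]$ and make the other two layers soft. We use the above values of $v_*$ at $x_3=0$ and $x_3=1$, and evaluate $f$ at $x_3=0$.

Now take $\ell=\lceil(K/t)^{1/2}\rceil$. The cell contains at least $cN/\ell$ disjoint translates of the box. Each of them carries the pattern with probability at least $e^{-C\ell}$. Lemma~\ref{lemwindow} gives (b).
\end{proof}

The next theorem is the main step toward the CG method. It holds for each individual load, and no stationarity is needed.

\begin{The}\label{thmweight}
Consider the diffusion equation in a noncritical medium. Let $b=b_0+G^*\chi\eta$, where $b_0\in V$ and $\eta\in L^2$ are deterministic. Then
\[
\EE\,W_b(t)\le Ce^{-c/\sqrt t}\big(\|b_0\|^2+\|\eta\|_\Omega^2\big),\qquad m^{-2}\le t\le1 .
\]
\end{The}

\begin{proof}
We may assume that $\|b_0\|^2+\|\eta\|_\Omega^2=1$, and we complexify $V$. Fix $\ell\le m/4$ and write $g=g(\ell)$. Let $\Pi$ be the spectral projection of $T$ for the interval $[0,g/4]$.

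\emph{Step 1: comparison with the repaired medium.} Let $\zeta\in\mathbb C$, $|\zeta|=g/2$. By Lemma~\ref{lemgap}, the resolvent $S'=(\zeta-T')^{-1}$ has norm at most $2/g$ for every realization. Let $S$ be the inverse of $\zeta-T$ on the range of $\Pi$, extended by zero to its orthogonal complement. Then $\|S\|\le4/g$. Applying $S$ to the identity $b=(\zeta-T)S'b+(T-T')S'b$, we obtain
\[
Sb=\Pi S'b+SG^*(\chi-\chi')w,\qquad w=w_\zeta=GS'b .
\]
Multiply by $\zeta/(2\pi{\rm i})$ and integrate over the circle. The left-hand side gives $T\Pi b$. The first term on the right gives zero, because $\zeta S'$ extends analytically to the whole disk. Therefore
\begin{equation}\label{contour}
\EE\|T\Pi b\|^2\le g^2\sup_{|\zeta|=g/2}\EE\|w_\zeta\|_Y^2 .
\end{equation}

\emph{Step 2: resampling.} There is $r\le C\ell$ such that the values of $\chi$ and $\chi'$ on a voxel depend only on the random variables within distance $r$. Indeed, to decide whether a defect is big, it suffices to explore $\ell+1$ of its voxels. By~\eqref{tail}, $\PP(E\subset Y)\le Ce^{-c_0\ell}$ for each voxel $E$.

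Fix $E$ and $\zeta$. Replace the variables within distance $r$ of $E$ by independent copies, and mark the resulting objects by hats. Then $\widehat w$ has the same law as $w$, and it is independent of the event $\{E\subset Y\}$. The functions $\chi-\widehat\chi$ and $\chi'-\widehat\chi'$ vanish outside the $2r$-neighborhood $Q$ of $E$. The resolvent identity gives
\[
w-\widehat w=GS'G^*\big((\chi-\widehat\chi)\eta+(\chi'-\widehat\chi')\widehat w\big),
\]
and hence $\|w\|_E\le3g^{-1}(\|\eta\|_Q+\|\widehat w\|_Q)$. By the independence,
\[
\EE\big(\bm 1_{\{E\subset Y\}}\|w\|_E^2\big)\le Cg^{-2}e^{-c_0\ell}\big(\|\eta\|_Q^2+\EE\|w\|_Q^2\big).
\]
We sum over $E$ and use $\|w\|_\Omega\le C/g$. Each voxel lies in at most $C\ell^d$ of the sets $Q$. Together with~\eqref{contour}, this yields
\[
\EE\|T\Pi b\|^2\le C\ell^dg^{-2}e^{-c_0\ell}\le Ce^{-c\ell}.
\]

\emph{Step 3: summation over scales.} For $0<s\le1$, choose the largest $\ell\le m/4$ with $g(\ell)\ge4s$. We get
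\begin{equation}\label{second}
\EE\sum_{\theta_k\le s}\theta_k^2(b,\phi_k)^2\le C\exp\big(-c\min\{s^{-1/2},m\}\big).
\end{equation}
If no such $\ell$ exists, then $s\ge c$ and~\eqref{second} is trivial. The contribution of the interval $(s/2,s]$ to $\EE W_b(t)$ is at most $8s^{-3}$ times the right-hand side of~\eqref{second}. Lemma~\ref{lemgap}, used with type (S) and $\ell=N$, shows that all positive $\theta_k$ are at least $cN^{-2}$. Summing over the values $s=2^{-j}t\ge cN^{-2}$, $j\ge0$, we obtain
\[
\EE W_b(t)\le Ce^{-c/\sqrt t}+CN^6e^{-cm}.
\]
Since $N=m^d$ and $m\ge t^{-1/2}$, the theorem follows.
\end{proof}

\begin{The}\label{thmcg}
Consider the diffusion equation in a noncritical medium. Let $\kappa\ge1$ and $2\le n\le m^2$. For every imposed field $\bm\xi$,
\begin{equation}\label{rate}
\EE\|u-u_n\|_{\mathsf A}^2\le Ce^{-c\sqrt n}\,\kappa\|\bm\xi\|_\Omega^2 .
\end{equation}
For every non-zero fixed load,
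\begin{equation}\label{rate2}
\EE\,\frac{\|u-u_n\|_{\mathsf A}^2}{\|u\|_{\mathsf A}^2}\le C\kappa^2e^{-c\sqrt n}.
\end{equation}
\end{The}

\begin{proof}
Put $t=1/n$. Let $q$ be the Chebyshev polynomial of degree $n-1$ for the interval $[1+\kappa t,1+\kappa]$, normalized by $q(0)=1$. The ratio of the endpoints is at most $n$. Hence $|q|\le2e^{-2(n-1)/\sqrt n}\le2e^{-\sqrt n}$ on this interval, and $|q|\le1$ on $[0,1+\kappa]$. By~\eqref{cg2}, with $b=G^*\chi\eta$,
\[
\|u-u_n\|_{\mathsf A}^2\le\kappa\big(W_b(t)+4e^{-2\sqrt n}\|\eta\|_\Omega^2\big).
\]
Theorem~\ref{thmweight} gives~\eqref{rate}.

For a fixed load $l(v)=(b_0,v)$, insert the polynomial $(1-\lambda)q(\lambda)$ into~\eqref{cg}. As $(1-\lambda_k)^2/\lambda_k\le\kappa\theta_k$, we get
\[
\|u-u_n\|_{\mathsf A}^2\le\kappa\big(W_{b_0}(t)+4e^{-2\sqrt n}\|b_0\|^2\big).
\]
Since $\|u\|_{\mathsf A}^2\ge\|b_0\|^2/(2\kappa)$, Theorem~\ref{thmweight} gives~\eqref{rate2}.
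\end{proof}

\begin{ex}
Take independent pixels in the plane with any $p\ne p_c$, the data $\bm A=(1+\kappa\chi)\bm I$, the Laplacian as the preconditioner, and a constant $\bm\xi$. Then~\eqref{rate} is a bound on the relative error. To see this, test $G^*\bm 1_E\eta$ with a function that has gradient $\bm\xi$ and mean zero on $E$ and vanishes at the other nodes. This gives $\|G^*\bm 1_E\eta\|\ge c|\bm\xi|$. By independence,
\[
\EE\|u\|_{\mathsf A}^2\ge\frac\kappa2\,\EE\|G^*\chi\eta\|^2\ge\frac\kappa2\,p(1-p)\sum_E\|G^*\bm 1_E\eta\|^2\ge c\kappa\|\bm\xi\|_\Omega^2 .
\]
The method terminates after fewer than $N=m^2$ steps, so the restriction on $n$ disappears. Thus
\[
\EE\|u-u_n\|_{\mathsf A}^2\le Ce^{-c\sqrt n}\,\EE\|u\|_{\mathsf A}^2\qquad\text{for all }n,\ m,\text{ and }\kappa\ge1,
\]
with constants depending only on $p$. The quantity $\|u-u_n\|_{\mathsf A}^2/N$ is also the algebraic error of the effective energy $N^{-1}\int_\Omega(\bm\xi+\nabla u_n)^T\bm A(\bm\xi+\nabla u_n)\dx$.
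\end{ex}

\subsection{Elasticity equation}

In elasticity, two stiff voxels that touch without sharing a face form a hinge. A chain of levers joined by hinges can move at an energy that is exponentially small in its length, as the localized floppy modes of mechanical lattices do~\cite{KL}. Such chains destroy the Lifshitz tail.

\begin{The}\label{thmela}
Consider the elasticity equation.
\begin{itemize}
\item[(a)] For a noncritical medium of type {\rm(S)} or {\rm(P)}, $\mathcal N(t)\le Ct^c$ if $e^{-m}\le t\le1$.
\item[(b)] For independent voxels with any $p\in(0,1)$, $\mathcal N(t)\ge ct^C$ if $Ce^{-cm}\le t\le1$.
\end{itemize}
\end{The}

\begin{proof}
Part (a) follows from Corollary~\ref{corcount} as in Theorem~\ref{thmcount}, now with $g(\ell)=e^{-C\ell}$.

For (b), let $d=2$ and $r\ge3$. The model \emph{lever} consists of the bar $E_{i,1}$, $0\le i\le8$, and the three feet $E_{0,0}$, $E_{5,0}$, $E_{8,0}$. Its \emph{post} consists of $E_{6,-1}$, $E_{6,-2}$, $E_{6,-3}$. For $j=0,\dots,r-1$, the $j$th lever and post are obtained by a shift by $(9j,0)$, followed by reflection in the $x_1$-axis if $j$ is odd. The \emph{frame} consists of
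\begin{itemize}
\item all posts and the two rails $E_{i,-4}$ and $E_{i,3}$, $0\le i\le9r+1$;
\item the column $E_{9r+1,j}$, $-4\le j\le3$;
\item one end voxel, which is $E_{9r,0}$ for even $r$ and $E_{9r,-1}$ for odd $r$.
\end{itemize}
The levers and the frame are stiff, and the rest of the box $Q=[-1,9r+2]\times[-4,4]$ is soft. Each lever is face-connected, and so is the frame.

Put $H_j=(9j,0)$ and $P_j=(9j+6,0)$. Levers $j-1$ and $j$ share only the node $H_j$. Lever $j$ shares with the frame only the node $P_j$, except that the last lever also shares $H_r$.

At the nodes of lever $j$, let $v_*$ be the rotation
\[
v_*(\bm x)=(-2)^{-j}\,(-x_2,\ x_1-9j-6)
\]
about $P_j$. These definitions agree at $H_1,\dots,H_{r-1}$. Put $v_*=0$ at all other nodes, and reset $v_*(H_r)=0$. Only one stiff voxel is strained, namely the last foot. Thus
\[
\|\pa v_*\|_\Omega^2\le C,\qquad\|\pa v_*\|_D^2\le C4^{-r}.
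\]

For $v\in V$, let $h_j$ and $p_j$ be the second components of $v(H_j)$ and $v(P_j)$, and put
\[
f(v)=-\tfrac2{27}(h_0-2h_1+h_2).
\]
For $v_*$ we have $(h_0,h_1,h_2)=(-6,3,-\frac32)$, so $f(v_*)=1$. The functional $f$ vanishes on rigid motions and involves only nodes of the rectangle $[0,18]\times[0,1]$. By equivalence of norms in finite dimension, $|f(v)|\le C\|\pa v\|_Q$.

It remains to bound $f(v)$ by $\delta=\|\pa v\|_{D\cap Q}$. On each stiff voxel of $Q$, $v$ differs from a rigid motion by at most $C\delta$. For two voxels with a common face, these motions and their gradients differ there by at most $C\delta$. Subtract from $v$ the motion of the end voxel. Following the frame from this voxel to $P_j$, through at most $C(r-j)$ voxels, we find
\[
|h_r|\le C\delta,\qquad |p_j|\le C(r-j)^2\delta .
\]
The expression $h_j+2h_{j+1}-3p_j$ involves only nodes of lever $j$ and vanishes on rigid motions, so its modulus is at most $C\delta$. Therefore
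\[
|h_j|\le2|h_{j+1}|+C(r-j)^2\delta .
\]
Since $\sum_kk^22^{-k}<\infty$, this gives $|h_j|\le C2^{r-j}\delta$. Hence~\eqref{pattern} holds with $\tau=4^{-r}$ and an absolute constant $a$.

For $d=3$, we place the pattern in one layer between two soft layers, as for the hairpin, and give $v_*$ a zero third component. The estimates are unchanged, because every rigid motion is affine along the line $x_2=x_3=0$.

Finally, take the smallest $r\ge3$ with $K4^{-r}\le t$. The cell contains at least $cN/r$ disjoint translates of the box, and each carries the pattern with probability at least $e^{-Cr}$. Lemma~\ref{lemwindow} gives (b).
\end{proof}

\subsection{Lower bounds on the convergence rate}

Small eigenvalues slow down the CG method only if the spectrum is sufficiently spread out. We ensure this by letting the modulus of the stiff phase vary between fixed limits, as~\eqref{data} allows. Put
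\[
\rho_n=e^{-\sqrt n}\ \text{ for diffusion},\qquad\rho_n=1/n\ \text{ for elasticity}.
\]

\begin{The}\label{thmlow}
Let the voxels be independent, with any $p\in(0,1)$, and let $\widetilde{\bm A}=\bm I$. There are $\gamma_0>0$ depending only on $d$, and $C$ depending only on $d$ and $p$, with the following property. Let $n\ge2$, let $\kappa\ge Cn^2$, and let $m$ be a sufficiently large multiple of $4n^2$. Then there are deterministic data $\bm M=s(\bm x)\bm I$, $\gamma_0\le s\le1$, and an imposed field $\bm\xi\ne0$ such that
\[
\EE\|u-u_n\|_{\mathsf A}^2\ge\rho_n^{\,C}\,\kappa\|\bm\xi\|_\Omega^2 .
\]
\end{The}

\begin{proof}
As $\rho_n\le1/n\le1/2$, constants and powers of $n$ can be absorbed into $\rho_n^C$. Let $K$ be the constant of Lemma~\ref{lemwindow} for the hairpins or the lever chains when $\bm M=\bm I$. Put $\gamma_0=1/(4K^2)$ and $t_1=1/(64K)$. Let $t=t_1/n$ for diffusion and $t=t_1/n^2$ for elasticity, and assume that $\kappa\ge1/t$. Split $[t,t_1]$ into $J=4n^2$ equal intervals $I_i$ with left endpoints $x_i$.

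\emph{Step 1: many eigenvalues in every $I_i$.} Split $\Omega$ into $J$ equal slabs. Let $V_i$ consist of the FE functions that vanish outside the $i$th slab, and let $T_i$ be the compression to $V_i$ of the operator $T$ for $\bm M=\bm I$. There is a pattern with $Kx_i\le\tau\le4Kx_i$, and its box has at most $C\log(1/\rho_n)$ voxels. By Lemma~\ref{lemwindow}, for large $m$ the expected number of eigenvalues of $T_i$ in $[x_i,x_i/\gamma_0]$ is at least $\rho_n^CN$.

The length of $I_i$ is at least $x_i/(8n^2)$. Hence $[x_i,x_i/\gamma_0]$ is covered by $Cn^2$ intervals $s^{-1}I_i$ with $\gamma_0\le s\le1$. We can therefore choose a deterministic $s_i\in[\gamma_0,1]$ such that $s_iT_i$ has on average at least $\rho_n^CN$ eigenvalues in $I_i$. Set $s(\bm x)=s_i$ on the $i$th slab.

For these data, the compression of $T$ to $V_1\oplus\dots\oplus V_J$ is the orthogonal sum of the $s_iT_i$. This subspace has codimension at most $CJm^{d-1}=o(N)$ as $m\to\infty$. By interlacing, $T$ has on average at least $\rho_n^CN$ eigenvalues in each $I_i$. Changing one voxel changes this number by at most $C$, so its variance is at most $CN$ by the Efron--Stein inequality. Thus, with probability tending to one, every $I_i$ contains at least $\rho_n^CN$ eigenvalues of $T$.

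\emph{Step 2: the load.} Let $\eta$ be a standard Gaussian vector, independent of the medium, in the subspace of $L^2$ formed by the fields that are multilinear on each voxel. This subspace contains all $\psi_k$, and $\EE\|\eta\|_\Omega^2\le CN$. Given the medium, the numbers $(\eta,\psi_k)_{L^2}$ are independent standard normal variables. So, for large $m$, with probability at least $1/2$,
\begin{equation}\label{mass}
\sum_{\theta_k\in I_i}(\eta,\psi_k)_{L^2}^2\ge\rho_n^CN,\qquad i=1,\dots,J .
\end{equation}

\emph{Step 3: the polynomial.} Let $q$ be admissible in~\eqref{cg2}, and put $\pi(\theta)=q(1+\kappa\theta)$. Then $\pi(-1/\kappa)=1$. The extremal growth of Chebyshev polynomials outside an interval gives
\[
\mu:=\max_{[t,t_1]}|\pi|\ge e^{-Cn\sqrt t}\ge\rho_n^C .
\]
By Markov's inequality, $|\pi'|\le2n^2\mu/(t_1-t)$ on $[t,t_1]$. Hence $|\pi|\ge\mu/2$ on an interval $I_i$ in which the maximum is attained. Since $\kappa\theta_k\ge1$ there, \eqref{cg2} and~\eqref{mass} give $\|u-u_n\|_{\mathsf A}^2\ge\rho_n^C\kappa N$.

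Averaging over the medium and over $\eta$, we obtain $\EE\|u-u_n\|_{\mathsf A}^2\ge\rho_n^C\kappa\,\EE\|\eta\|_\Omega^2$. The same inequality must hold for some fixed $\eta\ne0$, and we take $\bm\xi=-s^{-1/2}\eta$.
\end{proof}

\subsection{General remarks}

The bounds of~\cite{LPZ} use the data on the support of one basis function. Corollary~\ref{corcount} is likewise valid for every image, and uses instead the sizes of the defects, which a scan of the image provides. Theorems~\ref{thmcount} and~\ref{thmela} show that, for independent noncritical voxels, this information gives the correct order of $\log\mathcal N(t)$ for small $t$.

Theorem~\ref{thmcg} cannot be derived from a condition number, even after the eigenvalue $\theta=0$ is discarded. For independent noncritical voxels, the smallest positive $\theta_k$ of the diffusion problem lies between $c\log^{-2}N$ and $C\log^{-2}N$ with probability tending to one. The lower bound follows from Theorem~\ref{thmcount}(a), and the upper bound from the presence of a hairpin of length $c\log N$. The effective condition number thus gives only $O(\log N\log(1/\varepsilon))$ steps uniformly in $\kappa$. The dependence on $N$ is removed by the distribution of the eigenvalues and their weights.

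The difference between the two equations is clearest at the accuracy $\kappa^{-\alpha}$, measured as in~\eqref{rate}, with a fixed large $\alpha$ and a large cell. Diffusion in a noncritical medium needs $O(\log^2\kappa)$ steps. By Theorem~\ref{thmlow}, elasticity with suitable deterministic $\bm M$ and $\bm\xi$ needs $c\sqrt\kappa$ steps, which is the classical estimate up to a logarithm.

The results have the following limitations. The upper bounds do not cover the percolation threshold. For independent voxels in 3D, we have not verified~\eqref{tail} when $p_c<p\le p_f$; this would require the results of~\cite{GM,PP} for adjacency through vertices. For elasticity, the upper bound leaves out $p_c\le p\le1-p_c$, and we prove no new upper bound on the CG error. Theorem~\ref{thmlow} uses variable $\bm M$ and $\bm\xi$, so we do not claim that~\eqref{rate} is attained when both are constant. The constants are not explicit, and rounding errors are not considered.

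\section{Conclusion}

For noncritical media with independent voxels, we have determined the type of the eigenvalue distribution at the lower end of the range that the bounds of~\cite{LPZ} leave open. It is a Lifshitz tail with exponent $1/2$ for diffusion, and it lies between two power laws for elasticity. For diffusion, the upper bound extends to all noncritical media with a finite range of dependence and to the weights of the eigenvalues in the load. In a cell $m$ voxels wide, it yields the mean square rate $e^{-c\sqrt n}$, $n\le m^2$, for the CG solution of the cell problem, with constants independent of the contrast and of $m$.

\end{document}
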